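# Ideal Learning Machines in Environments that Favor Simplicity

Claude

*Autonomous unpublished manuscript*

Machines that are best possible on arbitrary texts seldom exist. We show that they can exist when the supply of sentences favors simplicity. Take any computable distribution with infinite support and tilt it, however slightly, toward sentences of low Kolmogorov complexity. One Turing machine, told neither the distribution nor the size of the tilt, identifies the support from positive examples with probability one. It thus learns every infinite recursively enumerable language. We then turn to environments that are closed under deleting unuttered sentences from a language. We characterize those in which some learner stays within a recursively bounded lag of every machine on every infinite language. Whenever any learner does so, mechanical or not, some machine does so too, and is complete and reliable as well. Both results require noncomputable data.

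## SECTION 1: INTRODUCTION

Could a child, or a program, be the best possible learner of languages? Osherson, Stob, and Weinstein (1982) gave this question four precise forms within the framework of Gold (1967). A machine might be *complete*, learning every language, or *maximal*, learning a collection that cannot be enlarged. It might be *efficient*, needing no more data than its rivals, or *reliable*, never settling on a false conjecture. Their answers were mostly negative. But their machines had to succeed on every presentation of a language. We ask what the presentations must be like for ideal machines to exist.

Random presentation does not suffice. A machine can identify any effectively listed family of computable distributions (Angluin, 1988; Vitányi & Chater, 2017), but no machine identifies all computable distributions (Bienvenu, Figueira, Monin, & Shen, 2018). Learners of unrestricted scope have been obtained in two main ways. One uses presentations of a special, prearranged form (Gold, 1967; see also Rossmanith, 1999). The other gives up computability, as with the ideal learner of Chater and Vitányi (2007) and the oracle learners of Adleman and Blum (1991) and Barmpalias and Stephan (2017). Examples drawn according to their simplicity were introduced by Li and Vitányi (1991), and Denis (2001) used them to learn regular languages from positive data.

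Our first result is that a slight preference for simple sentences on the part of speakers can replace an oracle. Suppose that sentences of an infinite language occur with probabilities proportional to q(x)2^(−θH(x)). Here q is an unknown computable distribution, H is Kolmogorov complexity, and θ is an unknown positive number. Then machines can imitate, with delay, every learner that has an oracle for the halting problem. In particular, one machine identifies every infinite recursively enumerable language. At θ = 0 no machine does.

The method is to search for a short program that reproduces the observed frequencies. Such a program exists, but it takes so long to run that the length of the search settles the halting problem. This draws on Bennett's (1988) idea of logical depth. That approximations to H can decide halting is known (see Beigel et al., 2006). The difficulty here is that H is seen only through a sample, on an unknown set, at an unknown scale, and beneath an unknown computable term.

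Our second result concerns efficiency. We allow a learner to trail each rival machine by a lag that is computed from the rival's program and does not depend on the language. For a broad class of environments we determine exactly when some learner achieves this on all infinite languages. Whenever one does, a complete and reliable machine does too.

These are results about what is possible in principle. The delay in the first is enormous, and the data required by either cannot be produced by a computer.

Section 2 introduces random sources, and Section 3 constructs ideal machines for them. Section 4 introduces environments, and Section 5 characterizes those that have most efficient machines. Section 6 summarizes.

## SECTION 2: SOURCES

### 2.1 Languages and Learners

Sentences are members of N, the set of natural numbers. A *language* is a nonempty recursively enumerable subset of N. Let φ_0, φ_1, … be a standard numbering of the partial recursive functions, and let W_i be the domain of φ_i. We call i a *grammar* for W_i. We call i a *test* for L if φ_i is the characteristic function of L. The set of x ≤ n on which φ_i halts within n steps is W_{i,n}, and K = {y : y ∈ W_y}. "Almost all" means all but finitely many. Logarithms have base 2.

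A *text* for L is an infinite sequence whose range is L. Its first n entries form t[n], and Rng(s) is the range of a finite sequence s.

A *learner* is any partial function from finite sequences to N. A *machine* is a partial recursive learner, and M_0, M_1, … is a standard list of the machines. A learner F is *right* about L on s if F(s) is a grammar for L. It *converges* on t if F(t[n]) is always defined and eventually constant. It *identifies* t if it converges to a grammar for the range of t. It is *reliable* if it identifies every text on which it converges.

### 2.2 Complexity

Let H(x) be the length of a shortest program for x on a fixed optimal prefix machine. We use three standard facts (Li & Vitányi, 2008).

- (H1) Fewer than 2^k numbers have H(x) < k.
- (H2) For each partial recursive ψ, H(ψ(x_1, …, x_r)) ≤ H(x_1) + … + H(x_r) + O(1).
- (H3) H(x) ≤ log x + 2 log log x + O(1) for x ≥ 2. Hence H(x) ≤ 2 log(x+2) + O(1).

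### 2.3 Biased Sources

A *source* for L assigns to each finite sequence s from L a probability distribution p(·|s) on L, from which the next sentence is drawn. A learner *identifies* the source if, with probability one, the resulting sequence is a text for L that the learner identifies.

Fix a recursive, nondecreasing, unbounded function g with g(k) ≤ k. The main case is g(k) = k, but g may grow as slowly as we please. A source for L is *biased* if there are a partial recursive function f defined throughout L, and real numbers θ > 0 and c, such that

  | −log p(x|s) − f(x) − θg(H(x)) | ≤ c  for all x ∈ L and all s.  (1)

Our machines may depend on g. They do not depend on L, f, θ, or c.

To illustrate, let q be a computable distribution with support L. Its *θ-tilt* is the distribution proportional to q(x)2^(−θg(H(x))). Independent draws from the tilt form a biased source, with f(x) an integer close to −log q(x). As θ decreases to 0, the tilt tends to q in total variation. Every language is the support of some computable distribution.

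## SECTION 3: IDEAL IDENTIFICATION FROM SOURCES

### 3.1 Doing Without the Oracle

**Proposition 1.** Let F be a total learner recursive in K. There is a total machine M with the following property. On every biased source for an infinite language, with probability one, there are numbers m_n ≤ n tending to infinity such that M(t[n]) = F(t[m_n]) for almost all n.

*Proof.* For j ≥ 1 let k_j be the least k such that g(k) ≥ g(j) + j². Note that k_j ≥ j. When j is understood we write k for k_j and put r = 4k.

Let X(e, j) consist of the first 4^k numbers enumerated into W_e, if there are so many. Let T_j(x) be the position in t of the r-th occurrence of x. The *observed cost* of x is λ_j(x) = log(T_j(x)/r).

Say that *level j is passed at time n* if there are e ≤ j and a prefix program π of length at most 5k such that:

- X(e, j) is enumerated within n steps;
- within n steps π prints a list of numbers a_x, one for each x ∈ X(e, j), in order;
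- every x ∈ X(e, j) has T_j(x) ≤ n and |a_x − λ_j(x)| ≤ j.

This is decidable from t[n], and it implies j ≤ n. Let τ(j) be the least time at which some level j′ ≥ j is passed. We shall show that τ is total and grows very quickly. Fix a source satisfying (1) for an infinite language L.

**Lemma 1.** With probability one, for almost all j, every x ∈ L that lies in some X(e, j) with e ≤ j satisfies

  | λ_j(x) − f(x) − θg(H(x)) | ≤ c + 3.

*Proof of Lemma 1.* Put w = 2^(−f(x)−θg(H(x))), u = 2^(−c)w, and v = 2^c w. At each step the conditional probability of x lies between u and v.

For n ≤ r/(8v), a union bound over the sets of r positions gives

  Pr[T_j(x) ≤ n] ≤ (3nv/r)^r ≤ 2^(−r).

Now let n = ⌊8r/u⌋, so that n ≥ 7r/u. If Z counts the occurrences of x in t[n], then the expectation of 2^(−Z) is at most (1 − u/2)^n. Hence

  Pr[T_j(x) > n] = Pr[Z < r] ≤ 2^r exp(−7r/2) ≤ 2^(−r).

Outside these two events the stated inequality holds. So it fails somewhere at level j with probability at most 2(j+1)4^k 2^(−4k). These bounds have a finite sum, and the Borel–Cantelli lemma applies. □

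Fix a text for L that satisfies the conclusion of Lemma 1.

**Lemma 2.** Almost every level is eventually passed. Hence τ is total.

*Proof of Lemma 2.* Let L = W_e and let j ≥ e be large. Each x ∈ X(e, j) is computed from j and its position in the enumeration. So H(x) ≤ 2k + O(log k) ≤ 3k.

Suppose we are given j, the integer ⌊3kθ⌋, and the number of halting prefix programs of length at most 3k. We can run all programs of that length or less until that many have halted, and so find H(x) for every x ∈ X(e, j). Since g(H(x)) ≤ 3k, we can then compute integers a_x within 2 of f(x) + θg(H(x)).

By (H2) and (H3), this list has a program of length 3k + O(log k) ≤ 5k. By Lemma 1, |a_x − λ_j(x)| ≤ c + 5 ≤ j. So level j is passed once n is large enough. □

**Lemma 3.** For almost all j, τ(j) exceeds every number S with H(S) ≤ j/2.

*Proof of Lemma 3.* It suffices to show that a large level j cannot be passed at a time n ≤ S when H(S) ≤ j/2. Suppose that it is, by means of e and π. Put X = X(e, j). Every member of X has occurred in t, so X ⊆ L and f is defined on X. By Lemma 1, the list printed by π satisfies

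  | a_x − f(x) − θg(H(x)) | ≤ j + c + 3 ≤ 2j.  (2)

Let b = ⌊θg(j)⌋ + 2j + 1. For large j we have θj² ≥ 4j + 1, and so

  θg(j) + 2j < b ≤ θg(k) − 2j.

Say that a list indexed by X *marks* x if its entry at x is at least f(x) + b. By (2), the list of π marks no x with H(x) ≤ j, and it marks every x with H(x) ≥ k. By (H1), it leaves fewer than 2^k members of X unmarked.

Consider all lists indexed by X that are printed within S steps by programs of length at most 5k and leave fewer than 2^k members unmarked. There are fewer than 2^(6k) such lists, and the list of π is among them. Choose six members of X independently and uniformly. Since X has 4^k members, a given list marks none of the six with probability less than 2^(−6k). So there is a sextuple such that each of the lists marks one of its entries.

The first such sextuple can be computed from S, e, j, and b, by a procedure that depends only on f and g. Since e and b are O(j), each entry x has

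  H(x) ≤ H(S) + O(log j) ≤ j.

But the list of π marks one of these entries, a contradiction. □

We now define M. Given t[n] and m ≤ n, simulate F on t[m]. Answer each question "y ∈ K?" by running φ_y(y) for τ(m+y) steps. Call m *ready* if the simulation ends within n steps, and if τ(m) and all the values τ(m+y) used are at most n. Readiness is decidable from t[n]. M announces the result for the largest ready m, or 0 if there is none.

If φ_y(y) halts, its running time has complexity at most 2 log(y+2) + O(1). For large m this is at most (m+y)/2, whatever y may be. So by Lemma 3, for almost all m every question is answered correctly. By Lemma 2, each such m is eventually ready. □

### 3.2 Complete Identification

A *program for* a distribution q computes q(x) to any requested precision.

**Proposition 2.**

(a) One machine identifies every biased source for every infinite language.

(b) One machine is, on every biased source for every language, with probability one right on t[n] for almost all n. Its grammar may keep changing.

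(c) One machine, given independent draws from the θ-tilt of any computable q with infinite support, for any rational θ > 0, converges with probability one to a program for q.

*Proof.* (a) Call i a *timetable* for a text t for L if W_i = L and every x ∈ L occurs in t[φ_i(x)]. Deadlines of this kind, derived from lower bounds on probabilities, go back at least to Kapur and Bilardi (1992).

By (1) and (H3), there is a partial recursive ρ with domain L such that p(x|s) ≥ 1/ρ(x). The probability that x is absent from t[xρ(x)] is at most exp(−x). So with probability one, some finite modification of x ↦ xρ(x) supplies a timetable.

Put ℓ = ⌊log n⌋. Say that i *fits* t[n] if, for every x ≤ ℓ:

- if x occurs in t[n], then φ_i(x) is defined;
- if φ_i(x) is defined and at most n, then x occurs in t[φ_i(x)].

Let F(t[n]) be the least i ≤ ℓ that fits, or ℓ + 1 if none does. (On the empty sequence F announces 0.) Then F is recursive in K. A timetable always fits, and every other i fails to fit from some point on. So F converges to the least timetable. Apply Proposition 1 to obtain a machine M.

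(b) On a text for a finite language only finitely many levels are passed, so M converges there too. Given t[n], let i = M(t[n]). Spend n steps looking for an x such that φ_i(x) ≤ n and x is absent from t[φ_i(x)]. If one is found, conjecture Rng(t[n]). Otherwise conjecture W_i ∪ Rng(t[n]).

If L is infinite, the final i is a timetable, and the conjecture is eventually right. If L is finite, then either such an x is eventually found for the final i, or W_i ⊆ L. In both cases the conjecture is eventually right.

(c) By Proposition 1 it suffices to describe a learner recursive in K. It lists the triples (i, θ′, u), with θ′ a positive rational and u ∈ N. It announces the i of the first triple not yet rejected.

The statement that i is a program for a probability distribution is Π⁰₂. So its failure is eventually discovered with the help of K, and the triple is then rejected. If i is a program for q′, then the θ′-tilt p′ of q′ is computable in K, uniformly in i and θ′. The triple is also rejected upon discovery of x and n such that the relative frequency of x in t[n] differs from p′(x) by more than u·n^(−1/3).

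With probability one the true frequencies obey such a bound, for some u, uniformly in x and n. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma. So some triple is never rejected, and for the first such triple p′ is the true distribution.

It follows that q′ has support L, and that q′/q is proportional on L to 2^((θ′−θ)g(H(x))). If θ′ ≠ θ, we could compute g(H(x)) on L to within a constant. From any k we could then find an x with H(x) > k, contrary to (H2) and (H3). Hence θ′ = θ and q′ = q. □

### 3.3 Two Restrictions that Cannot Be Removed

Proposition 2(a) needs both the infinitude of the languages and the bias. Part (b) below is a variant of known results (Angluin, 1988; Bienvenu et al., 2018).

**Proposition 3.**

(a) No machine identifies all biased sources for N and for the finite languages.

(b) No machine identifies all sources that draw independently from a computable distribution with infinite support.

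*Proof.* (a) Suppose that M does. Let β be a recursive upper bound on g(H(x)). We define a recursive f and times u_0 < u_1 < …, beginning with f(0) = u_0 = 0. For natural numbers h_x ≤ β(x) and h = (h_0, …, h_m), let p_h be the distribution on {0, …, m} proportional to 2^(−f(x)−h_x). Independent draws from p_h form a biased source, since the support is finite.

Given f(0), …, f(m) and u_m, search for f(m+1) ≥ β(0) + u_m + m + 4 and u_{m+1} > u_m with the following property. For each of the finitely many h = (h_0, …, h_{m+1}), M changes its conjecture between times u_m and u_{m+1} with p_h-probability greater than 1/2.

The search succeeds. There is a time v ≥ u_m at which M is right about {0, …, m} with probability above 0.9, under every p_h on that set. If f(m+1) is large, then m+1 occurs by time v with probability below 0.1. At a sufficiently late time, M is right about {0, …, m+1} with probability above 0.9.

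Let p be proportional to 2^(−f(x)−g(H(x))) on N. It gives mass at most 2^(−u_m)/8 to the numbers above m. So its first u_m draws are within 1/8, in total variation, of those from one of the p_h. Thus M changes its conjecture in each of the intervals with probability at least 3/8. It therefore diverges with probability at least 3/8 on a biased source for N.

(b) Repeat the construction with all h_x = 0 and without the term g(H(x)). Transfer each distribution to the odd numbers, and mix it equally with a fixed computable distribution whose support is the even numbers. All the distributions involved are now computable and have infinite support. The search remains effective, because the probabilities in it can be approximated from below. □

### 3.4 Reliability and the Amount of Data

More can be said when the preference for simplicity has full strength. Call a source for L *universal*, with constant ε > 0, if p(x|s) ≥ ε2^(−H(x)) for all x ∈ L and all s. Nothing else is assumed about it.

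**Proposition 4.**

(a) One reliable machine identifies every universal source for every language.

(b) One machine has the following property. For all ε, δ > 0 there is a k_0 such that, if k ≥ k_0 and L is an infinite language with a test below 2^k, then on every universal source for L with constant ε the machine is, with probability at least 1 − δ, right on t[n] for all n ≥ k⁴2^k.

*Proof.* (a) Take the learner F of Proposition 2(a). Treat a computation as undefined if it runs for more than B steps, where B is the maximum of n and the entries of t[n]. This yields a machine.

On any text, an i that is not a timetable still fails to fit from some point on. So the machine is reliable. Every text for a finite language has a timetable, which fits from some point on. So such texts are identified.

Let L be infinite. Let y_ℓ be the first enumerated member of L that exceeds the running times of all halting computations φ_i(x) with i, x ≤ ℓ. It is computed from the pair (i, x) with the longest running time, so H(y_ℓ) = O(log ℓ). With probability one, y_ℓ occurs in t[2^ℓ] for almost all ℓ. The machine then agrees with F from some point on, and a timetable exists as before.

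(b) For each k we grow a binary tree whose nodes are finite sequences of pairs (x, b), with b ∈ {0, 1}. A program a < 2^k *reaches* a node if φ_a(x) = b for each of its pairs. Begin with the empty node. Whenever two programs are found that reach the same leaf and give answers 0 and 1 on some x, split that leaf on x.

Distinct leaves are reached by disjoint nonempty sets of programs. So there are never more than 2^k leaves, or more than 2^(k+1) nodes. For a node v, let Y_v be the set of x on which some program reaching v answers 1.

Given t[n], the machine takes the largest k with k⁴2^k ≤ n. It grows the k-th tree for B stages, where B is the largest entry of t[n]. It descends the tree, choosing (x, 1) just when x has occurred, and conjectures Y_v for the leaf v at which it arrives.

Suppose L has a test below 2^k. The true answers lead to a leaf v of the completed tree. The test reaches v, and v is never split, so Y_v = L. Let y be the first enumerated member of Y_v that exceeds the stage at which v was created. The machine is right provided that y has occurred, along with every member of L used for a split on the path to v.

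There are at most 2^k of these sentences. Each is computed from k and the position of a node in order of creation, hence from one number below 2^(k+2). So each has complexity at most k + 2 log k + O(1). The probability that one of them is missing at time k⁴2^k is at most 2^k exp(−γεk²), where γ > 0 is an absolute constant. Choose k_0 so that the sum of these bounds over k ≥ k_0 is below δ. □

Apart from the factor k⁴, no learner improves on (b), mechanical or not. Suppose, as usual, that programs are numbered economically, so that N − {x} has a test of index O(x+1). Since Σ 2^(−H(x)) ≤ 1, some such language with a test below 2^k has 2^(−H(x)) = O(2^(−k)). The distributions proportional to 2^(−H) on N and on N − {x} then differ by O(2^(−k)) in total variation. So being right about both with probability 2/3 takes Ω(2^k) sentences.

## SECTION 4: ENVIRONMENTS

Proposition 4(b) is optimal in the worst case. The efficiency that Osherson et al. (1982) asked for is more demanding, since it compares a machine with its rivals text by text. We now prepare that comparison.

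### 4.1 Admissible Sequences

An *environment* E assigns to each infinite language L a set E(L) of finite sequences from L, closed under initial segments. We require that

  if s ∈ E(L) and x ∉ Rng(s), then s ∈ E(L − {x}).  (3)

Thus, deleting a sentence that has not been uttered leaves the past possible. A text for L is *admissible* if all its initial segments are in E(L). For example, E(L) may contain all finite sequences from L, or just the initial segments of its increasing enumeration.

A machine is *complete* in E if it identifies every admissible text and every text for a finite language.

### 4.2 Most Efficient Learners

Lag will be measured by a *calendar*, that is, a recursive sequence 0 = n_0 < n_1 < …. We write s_j for the first n_j entries of s, and call j a *date*. A lag of boundedly many dates is an additive constant if n_j = j. It is logarithmic if n_{j+1} − n_j = ⌈log(j+2)⌉, and it is a constant factor if n_j = 2^j − 1. Fix any calendar.

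A learner F is *most efficient* in E if there is a recursive function c with the following property. Let L be infinite, and let s ∈ E(L) have length n_{j+c(i)}. If M_i is right about L on every initial segment of s of length at least n_j, then F is right about L on s.

If c has this property, so does any larger recursive function. Every machine counts as a rival, including one built for a single language. The comparison is made at every age, without waiting to see whether the rival has converged. Section 5.4 treats a comparison made only at convergence.

### 4.3 Requests

A *request* is a triple (e, b, y), with b ∈ {0, 1}, coded as a number. It is made *in the name of* the grammar e. If b = 0 it asks for the sentence y. If b = 1 it asks for a sentence larger than every member of W_y.

The request is *legitimate* for L if W_e = L, and either b = 0 and y ∈ L, or b = 1 and W_y is finite. A sequence *meets* the request if it contains a sentence of the kind asked for.

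E is *responsive* if there is a recursive function d with the following property. Let s ∈ E(L) have length n_{j+d(i)}. If M_i gives the same output on s_j, …, s_{j+d(i)}, and this output is a legitimate request for L, then s meets it.

A special case will be useful. To *request time* for a computation, in the name of e, a machine runs the computation. It then asks for the first enumerated member of W_e that exceeds the running time. If the computation does not halt, no request is made.

## SECTION 5: IDEAL IDENTIFICATION IN ENVIRONMENTS

### 5.1 The Characterization

The next proposition has the form that Hanneke (2021) calls learning whenever learning is possible. The idea that simple examples can stand in for queries appears in Castro and Guijarro (2000).

**Proposition 5.** For every calendar and every environment E, the following are equivalent.

(i) Some learner, mechanical or not, is most efficient in E.

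(ii) E is responsive.

(iii) Some total machine is most efficient in E, complete in E, and reliable.

The machine in (iii) can be chosen so that it never abandons a right conjecture on an admissible text.

*Proof.* Plainly (iii) implies (i).

*(i) implies (ii).* From a request that is legitimate for an infinite L, we can compute a grammar for a language L − {z}, where z ∈ L is a sentence of the kind asked for.

If b = 0, take z = y. If b = 1, enumerate W_e without repetition as a_0, a_1, …, holding back one element at a time, initially a_0. At step n ≥ 1, if the element held exceeds every member of W_{y,n}, release a_n. Otherwise release the element held, and hold a_n. Since W_y is finite and W_e is infinite, some z is held forever, and it exceeds every member of W_y. The released elements form L − {z}.

Given i, define two machines that read the output (e, b, y) of M_i at the most recent date. The first announces e. The second announces the grammar just described. Let F be most efficient with bound c, and let d(i) be the larger of the values of c for these two machines.

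Suppose that M_i makes the same legitimate request on s_j, …, s_{j+d(i)} = s, where s ∈ E(L), and that s does not meet it. Then z ∉ Rng(s), so s ∈ E(L − {z}) by (3). The first machine forces F(s) to be a grammar for L. The second forces it to be a grammar for L − {z}. This is impossible.

*(ii) implies (iii).* Let d witness responsiveness. We construct a machine U, together with requesting machines R_0 and R_1, and R_{h,0}, R_{h,1}, R_{h,2} for each h.

Let r be one more than the larger value of d at the indices of R_0 and R_1. Let D_h be defined likewise from the three machines with subscript h. The construction will use r and D_h, and so refers to its own indices. This is permitted by the recursion theorem. For any proposed effective list of indices the numbers r and D_h are computable, since d is total, and the construction returns an effective list of requesting machines. We take a fixed point.

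Let ν(k) be the exponent of 2 in k + 1. Any 2^(h+1) consecutive values of k include one with ν(k) = h. Let B_j be the maximum of j and the entries of s_j. The *offer* of M_h at date j is M_h(s_{j′}), for the latest j′ ≤ j at which this computation halts within B_j steps. The offer is 0 if there is no such j′.

U always announces its current *champion*, which is initially 0. It prepares challenges to the champion and then tests them.

*Preparing challenges.* Fix h and put D = D_h. Block q consists of the dates qD, …, qD + D − 1. Let a = M_h(s_{qD}), and let e be the champion at date qD. At date (q+1)D, with B = B_{(q+1)D}, define

  x_{h,q} = the least member of the symmetric difference W_{a,B} △ W_{e,B}.

Put x_{h,q} = 0 if a is not computed within B steps or if this set is empty. The challenge x_{h,q} *matures* at date (q+2)D.

Let G(a, e) be the set of n such that W_{a,n} △ W_{e,n} and W_{a,n+1} △ W_{e,n+1} fail to have a common least member. If W_a ≠ W_e, this set is finite. For every n beyond it, the least member of W_{a,n} △ W_{e,n} is the least member of W_a △ W_e.

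Throughout block q, the following requests are made in the name of a.

- R_{h,0} requests time for the computation M_h(s_{qD}).
- R_{h,1} asks for a sentence larger than every member of G(a, e).
- R_{h,2} asks for x_{h,q−1}, if q > 0.

*Testing.* Round k consists of the dates kr, …, kr + r − 1. At its start U chooses a sentence x. If ν(k) = h + 1, then x is the most recently matured x_{h,q}, or 0 if there is none. If ν(k) = 0, then x = ν(k/2). Thus every sentence is chosen infinitely often.

Throughout the round, in the name of the champion e, R_0 asks for x and R_1 requests time for φ_e(x). At date j = (k+1)r the champion *passes* if

  x ∈ Rng(s_j) if and only if x ∈ W_{e,B_j}.

Otherwise it *fails*. At the m-th failure, counting from 0, the champion is replaced by the current offer of M_{ν(m)}. All computations made by U itself are bounded, so U is total.

**Lemma 4.** On a sequence in E(L), a champion that is a grammar for L never fails.

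*Proof of Lemma 4.* If the chosen x is not in L, both sides of the test are false. If x ∈ L, the requests of R_0 and R_1 are legitimate. They are met by the end of the round, so both sides are true. □

Put ℓ_h = 3D_h + (2^(h+2) + 1)r and c(h) = 2D_h + 2^(h+1)ℓ_h.

**Lemma 5.** Let s ∈ E(L) have length n_{j+c(h)}. If M_h is right about L at all dates from j to j + c(h), then U is right about L on s.

*Proof of Lemma 5.* Write D and ℓ for D_h and ℓ_h. All dates mentioned below lie between j and j + c(h).

A whole block falls between j and j + 2D, and the request of R_{h,0} in that block is met. Hence every offer of M_h from date j + 2D on is a grammar for L.

Next, suppose that the champion e at date u is wrong. We claim that a failure occurs after u and by u + ℓ. If not, e is champion throughout this period. Let x be the least member of L △ W_e.

Consider any block q that begins at or after u and whose challenge matures by u + ℓ. The requests of R_{h,0} and R_{h,1} are met, so x_{h,q} = x. If x ∈ L, the request of R_{h,2} in the next block ensures that x has occurred when the challenge matures. If x ∉ L, then x ∈ W_{e,B} for the B used to define x_{h,q}.

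From date u + 3D on, the most recently matured challenge of h comes from such a block. Some round with ν(k) = h + 1 begins at or after u + 3D and receives its verdict by u + ℓ. In that round e fails. This proves the claim.

If the champion were wrong at all dates from j + 2D to j + c(h), there would be at least 2^(h+1) consecutive failures after date j + 2D. One of them would install the offer of M_h, which is right. So the champion is right at some such date, and by Lemma 4 it remains so. □

Lemma 5 shows that U is most efficient. Applied to machines with constant output, and combined with Lemma 4, it shows that U identifies every admissible text.

Now let t be an arbitrary text. If there are infinitely many failures, the output of every constant machine becomes champion infinitely often, so U diverges. If there are finitely many, the last champion passes infinitely many tests on each sentence. Since B_j tends to infinity, it is a grammar for the range of t. Hence U is reliable.

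Finally, let t be a text for a finite language W_e. From some date on, e would pass every test. Infinitely many failures would install e after that date, and no further failure could occur. So there are finitely many failures, and U identifies t. □

### 5.2 Which Environments Are Responsive?

Let H(x|s) be the complexity of x given s. Let H^K(x|s) be the same quantity for programs with oracle K.

**Proposition 6.**

(a) In a responsive environment, every admissible text computes the halting problem relative to K.

(b) For every calendar there is a responsive environment in which every infinite language has an admissible text.

(c) Suppose that n_{j+1} − n_j ≥ log(j+2) for all j. For all ε, δ > 0 there is a responsive environment with the following property. Every source for an infinite language L that satisfies p(x|s) ≥ ε2^(−H^K(x|s)) on L produces an admissible text with probability at least 1 − δ.

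*Proof.* (a) Fix a grammar e for the language. For each y, consider the machine that always outputs (e, 1, y). By responsiveness, the text computes a number that bounds W_y whenever W_y is finite. Applied to sets of running times, this decides K. With K we can then ask whether W_y has a member above its bound. So the text decides which W_y are finite, and that problem is Σ⁰₂-complete.

(b) Let ψ_0, ψ_1, … be a standard list of the partial functions from finite sequences to N that are recursive in K. Given a recursive function D, let E_D(L) contain the sequences s from L that satisfy this condition for all i and j:

> If s reaches date j + D(i), and ψ_i has the same value x ∈ L at all dates from j to j + D(i), then x ∈ Rng(s_{j+D(i)}).

Deleting a sentence from L only removes conditions, so (3) holds. From a legitimate request, K computes a member of L of the kind asked for. Hence each requesting machine corresponds effectively to some ψ_i, and E_D is responsive.

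Take D(i) = 2^(i+1). Between dates u and u + 1, utter ψ_{ν(u)}(s_u) if it is defined and belongs to L, and utter the least member of L otherwise. The result is an admissible text. It lists all of L because the constant functions are among the ψ_i.

(c) Take D(i) = C(i+1)³. If ψ_i had the value x ∈ L at the most recent date, then x comes next with probability at least γ/(i+1)². Here γ > 0 depends only on ε and the calendar. So the condition for i and j fails with probability at most exp(−γC(i+1) log(j+2)). For large C these bounds sum to less than δ. With probability one the source produces a text. □

By (a), if an environment admits even one recursive text for an infinite language, then it has no most efficient learner on any calendar. The same holds if a coin-tossing machine produces an admissible text with positive probability, since the oracles that compute a given nonrecursive set have measure zero (Sacks, 1963).

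### 5.3 Learning Tests

The oracle in Proposition 6(c) is needed because grammars only enumerate their languages. It disappears when conjectures are tests. For this subsection, restrict attention to infinite recursive languages. Call a conjecture right if it is a test for L. Let requests be made in the name of tests, and allow only those with b = 0.

**Proposition 7.** With these conventions, the following are equivalent: some learner is most efficient in E; E is responsive; some total machine is most efficient in E.

*Proof.* Necessity of responsiveness is proved as before, since a test for L yields a test for L − {y}.

For sufficiency we modify U, using the amalgamation of programs (see Case & Smith, 1983). The champion is now a finite set P of programs. U announces the program that runs all members of P and returns the first answer in {0, 1}. The requests of R_0 and R_1 are made in the name of this program. Call P *sound* if no member ever gives a wrong answer in {0, 1}. Call it *good* if it is sound and contains a test for L. A good champion yields a right conjecture.

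A *conflict* between a and P is a sentence on which a and some member of P give opposite answers. We make three changes.

- R_{h,1} requests time for the search for a conflict between a and P. The challenge x_{h,q} is the conflict found within B steps, or 0 if none is found.
- The champion fails if, within B_j steps, some member answers 1 on the chosen sentence and it has not occurred, or answers 0 and it has. The new champion consists of the appropriate offer alone.
- In a round with ν(k) = h + 1, let a be the offer of M_h at its start. R_1 requests time for the search for a conflict between a and P. If the champion passes and no conflict is found within B_j steps, then a is added to P.

A good champion never fails, because the request of R_0 is met whenever the chosen sentence is in L. It also remains good. For if a ever gives a wrong answer, a conflict exists, and the request of R_1 ensures that it is found.

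Now suppose that M_h is right from date j on, and consider the dates from j + 2D_h on. An unsound champion remains unsound until it fails, and by the argument of Lemma 5 it fails within ℓ_h dates. Every period of ℓ_h dates contains a round with ν(k) = h + 1. A champion that is sound at the start of that round has no conflict with the offer of M_h, so it either fails or becomes good.

Thus, within 2ℓ_h dates, the champion fails or is good. Among any 2^(h+1) consecutive failures, one installs a good champion. So c(h) = 2D_h + 2^(h+2)ℓ_h suffices. □

This machine may keep changing its test after it has become right.

The proofs of Proposition 6(b) and (c) now apply with K omitted. We obtain the following consequence for the ordinary conditional universal distribution. For all ε, δ > 0 there is a machine that has the following property on every source for an infinite recursive language with p(x|s) ≥ ε2^(−H(x|s)). With probability at least 1 − δ, simultaneously for all i, if M_i is right from sentence n onward, then this machine is right from sentence n + O(log(n+2)) onward. The implied constant depends on i, ε, and δ, but not on the language.

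### 5.4 Comparison at Convergence

We return to grammars. Osherson et al. (1982) compared *convergence lengths*, the lengths at which learners begin to announce their final conjectures. Say that F is *efficient up to a recursive factor* in E if there is a recursive G with the following property. Whenever M_i identifies an admissible text with convergence length at most n, F identifies it with convergence length at most G(i, n).

**Proposition 8.** Suppose that, for every infinite L, every member of E(L) extends to an admissible text for L. If any learner is efficient up to a recursive factor in E, then so is some reliable machine that is complete in E.

*Proof.* Given i and n, form the two machines of the first part of Proposition 5, with one change. They announce 0 below length n, and thereafter use the request that M_i made at length n. They converge by length n whenever that request is made.

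Let G′(i, n) be the larger of their two bounds under G. Suppose that s ∈ E(L) has length at least n and at least G′(i, n), and fails to meet a legitimate request made by M_i at length n. Then s extends to admissible texts for both L and L − {z}. The given learner would be right about both languages on s, which is impossible.

Choose a calendar with n_{j+1} ≥ G′(i, n_j) for all i ≤ j. A legitimate request made by M_i at date j + i is then met by date j + i + 1. So E is responsive, with d(i) = i + 1. Let U be the machine of Proposition 5. If M_i identifies an admissible text with convergence length at most m, then U does so by date m + c(i). □

## SECTION 6: CONCLUSION

Table 1 collects the results. A complete machine is of course maximal as well.

**TABLE 1**
*Ideal Machines under Four Kinds of Presentation*

| Presentation | What a machine can achieve |
|---|---|
| Computable distributions | No machine is complete, even for infinite languages. |
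| Biased sources | One machine is complete for infinite languages. The finite languages can be added only by relaxing convergence. |
| Universal sources | One machine is complete and reliable. Another uses nearly optimal data, in the worst case, on infinite recursive languages. |
| Responsive environments | One machine is complete, reliable, and most efficient. No other environment has a most efficient learner. |

Osherson et al. (1982) advised against searching for ideal machines. Our results support that advice wherever computable presentations must be handled, and they locate the obstacle. For efficiency in our sense, it lies in the data and never in the requirement that the learner be a machine. For completeness on infinite languages, it is removed by an arbitrarily small change in the frequencies of sentences.

The hypothesis that children are ideal learners is therefore, in large part, a hypothesis about what they hear. It remains open whether a preference for simplicity that is itself feasible to compute gives a comparable advantage to learners with feasible resources.
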